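# Grothendieck's constant and the limits of 2-symmetric positive definite independent kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guella introduced positive definite independent (PDI) kernels to extend HSIC and distance covariance beyond Kronecker products. We determine how much dependence such a kernel can register on Polish spaces, under the hypotheses of his general theory: continuity, 2-symmetry and zero projection kernels. If the kernel is bounded by 1, the distance from a distribution to the product of its marginals is at most $4K_G\alpha$, where $\alpha$ is the strong mixing coefficient and $K_G$ is Grothendieck's constant. An explicit kernel shows that $K_G$ is optimal, whereas for Kronecker products it can be replaced by $1.15$. On compact metric spaces, the continuous functions controlled by these kernels form exactly the Varopoulos algebra. We also extend the associated pseudometric to all couplings, assuming integrability only for the product of the marginals.

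## 1. Introduction

Let $\pi$ be a probability on $X\times Y$ with marginals $P,Q$, and put $\Delta_\pi=\pi-P\otimes Q$. HSIC [3] and distance covariance [15, 9] both have the form
$$\|\Delta_\pi\|_{\mathfrak I}^2=\iint \mathfrak I((x,y),(x',y'))\,d\Delta_\pi(x,y)\,d\Delta_\pi(x',y'),$$
where $\mathfrak I$ is the product of a kernel on $X$ and a kernel on $Y$. Guella [4] showed that the product structure is unnecessary. His general theory covers the continuous, 2-symmetric PDI kernels with zero projection kernels, which we call *admissible*. It is extended to several variables in [5].

We ask how much this enlargement can achieve. Consider the admissible kernel
$$\mathfrak G((x,y),(x',y'))=\tfrac14\|x-x'\|^2\|y-y'\|^2+\tfrac12\langle x-x',y-y'\rangle^2 \tag{1}$$
on $\mathbb R^d\times\mathbb R^d$. Its second term compares directions in the two spaces, so one might expect it to register far more dependence than a $2\times2$ contingency table. The largest discrepancy in such a table is the strong mixing coefficient
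$$\alpha(\pi)=\sup_{A,B}|\pi(A\times B)-P(A)Q(B)|.$$

Our main result is that every admissible kernel $\mathfrak I\le1$ on a product of Polish spaces satisfies
$$\|\Delta_\pi\|_{\mathfrak I}\le K_G\cdot4\alpha(\pi), \tag{2}$$
and that **the best constant in (2) is exactly the real Grothendieck constant $K_G$**. Normalized restrictions of (1) to finite sets come arbitrarily close to equality. For Kronecker products, and for the admissible kernels built from Bernstein functions in [4], the constant is below $1.15$.

Several ingredients have predecessors. Bounds for distance covariance by mixing coefficients appear in [1], and Dehling and Philipp [2] used Grothendieck's inequality to bound covariances of Hilbert space valued variables. Those arguments treat a function of $x$ and a function of $y$ separately, and an admissible kernel comes with no such decomposition. We use instead that 2-symmetry is invariance under partial transposition, and adapt a trace estimate from entanglement theory (see Rains [13]). Entanglement is also related to non-product kernels in [14]. Our lower bound starts from the Gaussian operators of Raghavendra and Steurer [12], which we discretize on almost orthogonal points. To our knowledge, neither (2) nor this characterization of $K_G$ has appeared before.

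Section 2 fixes the terminology. Section 3 contains the inequality, and Section 4 its optimality and the comparison with HSIC. In Section 5 we identify the functions that an admissible kernel can control on compact spaces. In Section 6 we remove the joint integrability hypothesis from the pseudometric of [4] and give an example whose existence was left open there. The proofs are in Section 7.

## 2. Definitions

Throughout, $X$ and $Y$ are Polish spaces, measures are finite and Borel, and scalars are real. We write $z=(x,y)$ and $z'=(x',y')$. The set of couplings of probabilities $P,Q$ is $\Gamma(P,Q)$. The space of signed measures on $X\times Y$ with both marginals zero is $\mathfrak M_0$.

Every finitely supported $\lambda\in\mathfrak M_0$ is a multiple of some $\Delta_\pi$: add a small multiple of $\lambda$ to the uniform probability on a finite grid containing its support.

**– PDI kernels**

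Following [4], a symmetric kernel $\mathfrak I$ on $X\times Y$ is **PDI** if
$$\|\lambda\|_{\mathfrak I}^2:=\iint\mathfrak I\,d\lambda\,d\lambda\ge0$$
for all finitely supported $\lambda\in\mathfrak M_0$. It is **2-symmetric** if it is unchanged when $y$ and $y'$ are exchanged. Its **projection kernels are zero** if it vanishes whenever $x=x'$ or $y=y'$. An **admissible** kernel is a continuous kernel with these three properties. A bounded admissible kernel is **PDI-Characteristic** if $\|\cdot\|_{\mathfrak I}$ is a norm on $\mathfrak M_0$.

A **Kronecker product** is a kernel $\gamma(x,x')\varsigma(y,y')$, where $\gamma,\varsigma$ are continuous, conditionally negative definite (CND) and zero on the diagonal. Equivalently, $\gamma=\frac12\|\phi(x)-\phi(x')\|^2$ and $\varsigma=\frac12\|\psi(y)-\psi(y')\|^2$ for continuous maps $\phi,\psi$ into Hilbert spaces. If $\lambda\in\mathfrak M_0$ and these maps are bounded on its support, expanding the squares gives
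$$\|\lambda\|_{\gamma\otimes\varsigma}=\Big\|\int\phi(x)\otimes\psi(y)\,d\lambda\Big\|_{HS}. \tag{3}$$

We call a map $F$ from $X\times Y$ to a Hilbert space 2-symmetric if the kernel $\langle F(z),F(z')\rangle$ is 2-symmetric. This property is preserved by linear operations on each variable separately. Indeed, for signed measures for which the Bochner integrals exist,
$$\Big\langle\int F\,d(\mu\otimes\nu),\int F\,d(\mu'\otimes\nu')\Big\rangle=\Big\langle\int F\,d(\mu\otimes\nu'),\int F\,d(\mu'\otimes\nu)\Big\rangle. \tag{4}$$
Put $\square F(z,z')=F(x,y)-F(x',y)-F(x,y')+F(x',y')$.

Let $\mathfrak I$ be admissible, fix $z_0=(x_0,y_0)$, and set $r_z=(\delta_x-\delta_{x_0})\otimes(\delta_y-\delta_{y_0})$. The kernel $K(z,z')=\iint\mathfrak I\,dr_z\,dr_{z'}$ is continuous, positive definite and 2-symmetric. Write $K(z,z')=\langle F(z),F(z')\rangle$, and call $F$ the **feature map based at $z_0$**. It is continuous, and by [4, Lemma 3.2 and Theorem 3.4],
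$$\|\square F\|^2=4\mathfrak I,\qquad \|F(z)\|^2=4\mathfrak I(z,z_0),\qquad \Big\|\int F\,d\lambda\Big\|=\|\lambda\|_{\mathfrak I} \tag{5}$$
for finitely supported $\lambda\in\mathfrak M_0$. In particular $\mathfrak I\ge0$.

**– Normalization**

For admissible $\mathfrak I$ define
$$m_{\mathfrak I}(P,Q)=\iint\mathfrak I\,d(P\otimes Q)\,d(P\otimes Q),\qquad M(\mathfrak I)=\sup_{P,Q}m_{\mathfrak I}(P,Q).$$
Then $M(\mathfrak I)\le\sup\mathfrak I\le4M(\mathfrak I)$, where the second inequality comes from uniform two-point marginals. By (3), HSIC with two continuous positive definite kernels bounded by 1 corresponds to a Kronecker product with $M\le1$.

The number $M$ measures the worst-case bias under independence. If $\hat\pi$ is the empirical measure of $N$ independent samples from $P\otimes Q$, then $\Delta_{\hat\pi}=\sum w_{ij}\delta_{(x_i,y_j)}$ with $w_{ij}=\delta_{ij}/N-1/N^2$. Hence
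$$\mathbb E\|\Delta_{\hat\pi}\|_{\mathfrak I}^2=m_{\mathfrak I}(P,Q)\sum_{i\ne k,\ j\ne l}w_{ij}w_{kl}=\frac{N-1}{N^2}\,m_{\mathfrak I}(P,Q).$$

**– Grothendieck's constant**

For a signed measure $\lambda$ on $X\times Y$ let
$$\|\lambda\|_{\rm cut}=\sup_{|f|,|g|\le1}\int f(x)g(y)\,d\lambda,\qquad \rho_{P,Q}(\lambda)=\sup_{\|f\|_{L^2(P)},\|g\|_{L^2(Q)}\le1}\int f(x)g(y)\,d\lambda,$$
with $f,g$ bounded and Borel. For $\pi\in\Gamma(P,Q)$ we have $\|\Delta_\pi\|_{\rm cut}=4\alpha(\pi)$, and $\rho(\pi):=\rho_{P,Q}(\Delta_\pi)\le1$ is the maximal correlation.

Let $K_G(r)$ be the least constant such that
$$\int\langle u(x),v(y)\rangle\,d\lambda\le K_G(r)\|\lambda\|_{\rm cut}$$
for all finite $X,Y$, all signed measures $\lambda$, and all maps $u,v$ into the unit ball of $\mathbb R^r$. By convexity it suffices to consider unit vectors. Put $K_G=\sup_rK_G(r)$. We use two known facts, for which see [11].

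- **(G1)** If $X,Y$ are finite, then for every $\lambda$ there are probabilities $\mu,\nu$ with $\rho_{\mu,\nu}(\lambda)\le K_G\|\lambda\|_{\rm cut}$.
- **(G2)** $K_G(1)=1$, $K_G(2)=\sqrt2$ (Krivine [7]), and $1.57<K_G<1.783$.

## 3. A Grothendieck inequality for PDI kernels

Cauchy–Schwarz bounds $\|\int F\,d\lambda\|$ through a Hilbert–Schmidt norm of $\lambda$. When $F$ is 2-symmetric, the operator norm is enough.

**Lemma 3.1.** *Let $X,Y$ be finite, let $F$ be 2-symmetric, and suppose that $\rho=\rho_{P,Q}(\lambda)<\infty$. Then*
$$\Big\|\int F\,d\lambda\Big\|^2\le\rho^2\int\|F\|^2\,d(P\otimes Q). \tag{6}$$
*If $\lambda\in\mathfrak M_0$, then also*
$$\Big\|\int F\,d\lambda\Big\|^2\le\frac{\rho^2}4\iint\|\square F\|^2\,d(P\otimes Q)\,d(P\otimes Q). \tag{7}$$

**Theorem 3.2.** *For every bounded admissible kernel $\mathfrak I$ and every $\lambda\in\mathfrak M_0$,*
$$\|\lambda\|_{\mathfrak I}\le K_G\sqrt{M(\mathfrak I)}\,\|\lambda\|_{\rm cut}.$$
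*In particular, (2) holds when $\mathfrak I\le1$.*

Without 2-symmetry there is no such bound. Let $H$ be a Hadamard matrix of order $n$, and let $f=H\otimes\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. The probability $\pi=(1+f)/(4n^2)$ has uniform marginals and $4\alpha(\pi)\le\rho(\pi)=n^{-1/2}$. The kernel $f(z)f(z')$ nevertheless gives distance 1. Removing its projection kernels by [4, Lemma 3.3] preserves this distance and leaves a kernel of modulus at most 4.

## 4. Optimality of the constant

The constant in Theorem 3.2 cannot be lowered, even if $M(\mathfrak I)$ is replaced by the larger quantity $\sup\mathfrak I$.

**Theorem 4.1.** *Let $0<c<K_G$.*

*(i) There are $d\in\mathbb N$, finite sets $X,Y\subset\mathbb R^d$ and a coupling $\pi$ of their uniform probabilities such that*
$$\|\Delta_\pi\|_{\mathfrak G}>c\,\Big(\max_{(X\times Y)^2}\mathfrak G\Big)^{1/2}\,4\alpha(\pi).$$

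*(ii) There are a PDI-Characteristic admissible kernel $\mathfrak I\le1$ on $[0,1]\times[0,1]$ and a probability $\pi$ with uniform marginals such that $\|\Delta_\pi\|_{\mathfrak I}>c\cdot4\alpha(\pi)$.*

Kronecker products stay well below this value. Define $\kappa>0$ by
$$\kappa^2=1+(\sqrt2-1)^2+(K_G-\sqrt2)^2 .$$
By (G2), $\kappa<1.15$.

**Theorem 4.2.** *Let $\gamma,\varsigma$ be continuous CND kernels that vanish on the diagonal, and let $\lambda\in\mathfrak M_0$.*

*(i) If $\mathfrak I=\gamma\otimes\varsigma$ is bounded, then $\|\lambda\|_{\mathfrak I}\le\kappa\sqrt{M(\mathfrak I)}\,\|\lambda\|_{\rm cut}$.*

*(ii) Let $g$ be a Bernstein function of two variables that is zero at the boundary, in the sense of [4]. If $\mathfrak I=g(\gamma,\varsigma)$ is bounded, then $\|\lambda\|_{\mathfrak I}\le\kappa\sqrt{\sup\mathfrak I}\,\|\lambda\|_{\rm cut}$.*

The kernel $\mathfrak G$ is itself an average of Kronecker products. This does not conflict with Theorem 4.2, because the products reach their maxima at different points.

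Let $\mathcal S(\pi)$ be the supremum of $\|\Delta_\pi\|^2_{\mathfrak I}$ over admissible kernels with $M(\mathfrak I)\le1$. Let $\mathcal S_\otimes(\pi)$ be the same supremum over Kronecker products.

**Corollary 4.3.** *Every probability $\pi$ on $X\times Y$ satisfies*
$$\mathcal S(\pi)\le K_G^2\,\mathcal S_\otimes(\pi)\le3.18\,\mathcal S_\otimes(\pi).$$
*Some probability $\pi$ on $[0,1]^2$ satisfies $\mathcal S(\pi)>2\,\mathcal S_\otimes(\pi)$.*

We have not determined the best constant in Theorem 4.2(i), which lies in $[1,\kappa]$. If it equals 1, the supremum of $\mathcal S/\mathcal S_\otimes$ is exactly $K_G^2$.

## 5. Functions controlled by a PDI kernel

In this section $X,Y$ are compact metric spaces. We say that $\mathfrak I$ **controls** $f\in C(X\times Y)$ if
$$\Big|\int f\,d\lambda\Big|\le\|\lambda\|_{\mathfrak I}\qquad\text{for all }\lambda\in\mathfrak M_0.$$

The **Varopoulos algebra** $V$ [16] consists of the sums $\sum_jc_jg_j(x)h_j(y)$, where $g_j,h_j$ are continuous and bounded by 1, $c_j\ge0$ and $\sum c_j<\infty$. It is a Banach space under the norm $\|f\|_V=\inf\sum c_j$.

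**Theorem 5.1.** *Let $X,Y$ be compact metric spaces and let $f\in C(X\times Y)$.*

*(i) Some admissible kernel controls $f$ if and only if $f\in V$.*

*(ii) If a Kronecker product controls $f$, then for all probabilities $P,Q$ the singular values $s_j$ of the integral operator $L^2(Q)\to L^2(P)$ with kernel $f$ satisfy $\sum s_j^{2/3}<\infty$.*

In Corollary 4.3 the Kronecker product may depend on $\pi$, and this is essential. On the torus, $f=\sum_{j\ge1} j^{-3/2}\cos jx\cos jy$ violates the condition in (ii). By the proof of (i), it is controlled by a multiple of
$$\mathfrak I=\sum_{j\ge1}j^{-3/2}(\cos jx-\cos jx')^2(\cos jy-\cos jy')^2 .$$
So no Kronecker product satisfies $\|\lambda\|_{\mathfrak I}\le C\|\lambda\|_{\gamma\otimes\varsigma}$ on all of $\mathfrak M_0$, for any constant $C$.

## 6. Integrability

Assume $m_{\mathfrak I}(P,Q)<\infty$. In [4], the pseudometric $\|\pi-\pi'\|_{\mathfrak I}$ is defined on the set $\Gamma(P,Q)_{\mathfrak I}$ of couplings that also satisfy $\mathfrak I\in L^1(\pi\otimes\pi)$. For classical distance covariance, conditions on the marginals are known to suffice [9, 6]. The same holds for every admissible kernel.

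**Theorem 6.1.** *Let $\mathfrak I$ be admissible, with $m_{\mathfrak I}(P,Q)<\infty$. The pseudometric on $\Gamma(P,Q)_{\mathfrak I}$ extends uniquely to a weakly continuous pseudometric $D$ on $\Gamma(P,Q)$, and*
$$D(\pi,\pi')^2\le\rho_{P,Q}(\pi-\pi')^2\,m_{\mathfrak I}(P,Q).$$

We do not claim that the extension of a metric is always a metric. It is one for the opening example of [4], which is the case $a=3/2$ below. The required order of moments drops from $2a$ in [4, Lemma 5.5] to $a$.

**Corollary 6.2.** *Let $X,Y$ be separable Hilbert spaces, let $1<a<2$, and let*
$$\mathfrak I=(\|x-x'\|^2+\|y-y'\|^2)^a-\|x-x'\|^{2a}-\|y-y'\|^{2a}.$$
*If $P,Q$ have finite moments of order $a$, then $D$ is a metric on $\Gamma(P,Q)$.*

The proof of Theorem 6.1 needs a base point $z_0$ with $\mathfrak I(\cdot,z_0)\in L^1(P\otimes Q)$. Almost every point qualifies. Guella [4, Section 3] had no example in which some point fails while his space $\mathfrak M_{P,Q}(\mathfrak I)$ is nonzero. In fact a residual set of points can fail.

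**Example 6.3.** *Let $P=Q$ be the standard Gaussian probability on $\mathbb R$, and let $E\subset\mathbb R$ be a $G_\delta$ set of measure zero. There is an admissible kernel with $m_{\mathfrak I}(P,Q)<\infty$ and $\mathfrak M_{P,Q}(\mathfrak I)\ne\{0\}$ such that $\mathfrak I(\cdot,z_0)\notin L^1(P\otimes Q)$ for every $z_0\in E\times\mathbb R$.*

## 7. Proofs

### 7.1. Section 3

**Proof of Lemma 3.1.** Since $\rho<\infty$, the measure $\lambda$ vanishes on rows and columns of probability zero, and we delete these. Put
$$L_{xy}=\frac{\lambda_{xy}}{\sqrt{P_xQ_y}},\qquad A_{xy,x'y'}=\sqrt{P_xQ_yP_{x'}Q_{y'}}\,\langle F(x,y),F(x',y')\rangle .$$
Then $\|L\|_{op}=\rho$. The matrix $A$ is positive semidefinite and is unchanged when $y,y'$ are exchanged. Therefore
$$\Big\|\int F\,d\lambda\Big\|^2=\sum A_{xy,x'y'}L_{xy}L_{x'y'}=\sum A_{xy,x'y'}L_{xy'}L_{x'y}=\operatorname{tr}(AB),$$
where $B_{xy,x'y'}=L_{xy'}L_{x'y}$.

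The symmetric matrix $B$ represents the map $Z\mapsto LZ^{\mathsf T}L$ on $X\times Y$ matrices with the Hilbert–Schmidt norm. Hence $\|B\|_{op}\le\rho^2$ and $\operatorname{tr}(AB)\le\rho^2\operatorname{tr}A$, which is (6).

For (7), let $F_c(x,y)=\int F\,d[(\delta_x-P)\otimes(\delta_y-Q)]$. This map is 2-symmetric by (4), and $\int F_c\,d\lambda=\int F\,d\lambda$ for $\lambda\in\mathfrak M_0$. It has mean zero in each variable, so the four terms of $\square F_c=\square F$ are orthogonal in $L^2((P\otimes Q)^{\otimes2})$. Thus $\iint\|\square F\|^2=4\int\|F_c\|^2$. Now apply (6) to $F_c$. ∎

**Proof of Theorem 3.2.** First let $\lambda$ be supported on a finite grid, and take $\mu,\nu$ from (G1). By (5) and (7),
$$\|\lambda\|^2_{\mathfrak I}\le\rho_{\mu,\nu}(\lambda)^2\,m_{\mathfrak I}(\mu,\nu)\le K_G^2\|\lambda\|_{\rm cut}^2M(\mathfrak I).$$

In general, choose Borel maps $s_n:X\to X$ and $t_n:Y\to Y$ with finite ranges that converge pointwise to the identity. The image $\lambda_n$ of $\lambda$ under $s_n\times t_n$ lies in $\mathfrak M_0$ and satisfies $\|\lambda_n\|_{\rm cut}\le\|\lambda\|_{\rm cut}$. By dominated convergence, $\|\lambda_n\|_{\mathfrak I}\to\|\lambda\|_{\mathfrak I}$. ∎

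### 7.2. Section 4

Let $w$ be a standard Gaussian vector in $\mathbb R^d$. Then
$$\mathfrak G=\tfrac14\,\mathbb E\big[\langle w,x-x'\rangle^2\langle w,y-y'\rangle^2\big].$$
So $\mathfrak G$ is admissible and convex in each of its four arguments. For finitely supported $\lambda\in\mathfrak M_0$, (3) and Jensen's inequality give
$$\|\lambda\|_{\mathfrak G}^2=\mathbb E\Big(\int\langle w,x\rangle\langle w,y\rangle\,d\lambda\Big)^2\ge\Big(\int\langle x,y\rangle\,d\lambda\Big)^2. \tag{8}$$

On arbitrary unit vectors $\mathfrak G$ can be as large as 12, but it is at most 1 if the points of $X$ and $Y$ together are orthonormal. We therefore need near-extremizers of Grothendieck's inequality with zero marginals and almost orthonormal vectors.

**Proof of Theorem 4.1.** (i) Fix $\varepsilon\in(0,1)$.

*Step 1: a form of bounded Hermite degree.* This step follows [12]. Choose a finite matrix $(a_{ij})$ of cut norm 1 and unit vectors $u_i,v_j\in\mathbb R^p$ with $\sum a_{ij}\langle u_i,v_j\rangle>K_G-\varepsilon$. We may assume $|\langle u_i,v_j\rangle|<1$ for all $i,j$. Otherwise replace the vectors by $(\tau u_i,\sqrt{1-\tau^2})$ and $(v_j,0)$, with $\tau<1$ close to 1. Put
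$$c_k=\sum_{i,j}a_{ij}\langle u_i,v_j\rangle^k .$$
Then $c_1>K_G-\varepsilon$ and $c_k\to0$. Fix $\ell\ge1$ with $|c_k|\le\varepsilon$ for all $k>\ell$. None of these choices depends on $d$.

Let $\Pi_k$ be the projection onto Hermite degree $k$ in the $L^2$ space of the standard Gaussian probability on $\mathbb R^d$. Let $W$ be a $d\times p$ standard Gaussian matrix. The vectors $Wu_i,Wv_j$ are standard Gaussian with cross-covariance $\langle u_i,v_j\rangle I_d$. For $|f|,|g|\le1$, Mehler's formula gives
$$\sum_{k\ge0}c_k\langle\Pi_kf,\Pi_kg\rangle=\mathbb E\sum_{i,j}a_{ij}f(Wu_i)g(Wv_j)\le1.$$
Apply this to the odd parts of $f,g$, which are also bounded by 1. The terms with $k>\ell$ sum to at most $\varepsilon$ in modulus, so
$$\sum_{k\le\ell,\ k\text{ odd}}c_k\langle\Pi_kf,\Pi_kg\rangle\le1+\varepsilon. \tag{9}$$

Let $h:\mathbb R^d\to\mathbb R^R$ list the orthonormal product Hermite polynomials of odd degree at most $\ell$, beginning with the $d$ coordinate functions. Then $R\le(d+1)^\ell$. For standard Gaussian $\xi$ we have $\mathbb Eh(\xi)=0$ and $\mathbb Eh(\xi)h(\xi)^{\mathsf T}=I_R$. Let $C$ be the diagonal matrix with entry $c_k$ at each polynomial of degree $k$. Note that $\|C\|_{op}\le\sum|a_{ij}|$ for every $d$.

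Let $Z$ be the closure of $\{\mathbb E[f(\xi)h(\xi)]:|f|\le1\}$. This convex set lies in the unit ball by Bessel's inequality, and its support function is $\theta\mapsto\mathbb E|\langle\theta,h(\xi)\rangle|$. By (9),
$$\langle\zeta,C\zeta'\rangle\le1+\varepsilon\qquad(\zeta,\zeta'\in Z). \tag{10}$$

*Step 2: sampling.* Put $n=(d+1)^{\ell+2}$, and let $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_n$ be independent standard Gaussian vectors in $\mathbb R^d$. Write $\bar h$ and $\bar h'$ for the averages of the $h(\xi_i)$ and of the $h(\eta_j)$. Define
$$x_i=\frac{\xi_i}{\sqrt d},\qquad y_j=\frac{\eta_j}{\sqrt d},\qquad \lambda=\frac1{n^2}\sum_{i,j}\big\langle h(\xi_i)-\bar h,\ C(h(\eta_j)-\bar h')\big\rangle\,\delta_{(x_i,y_j)}.$$
The points are almost surely distinct, and $\lambda\in\mathfrak M_0$. Let $X=\{x_i\}$ and $Y=\{y_j\}$. Below, $o(1)$ denotes a quantity that tends to zero in probability as $d\to\infty$.

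For fixed $t\in(0,1)$, each entry of the Gram matrix of the $2n$ points differs from the corresponding entry of the identity by more than $t$ with probability exponentially small in $d$. This follows from the chi-square tail bound and polarization. Since $n$ is polynomial in $d$, a union bound gives
$$\max_{(X\times Y)^2}\mathfrak G=1+o(1). \tag{11}$$

*Step 3: the cut norm.* Let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle [8, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\sup_{\|\theta\|\le1}\Big|\frac1n\sum_i|\langle\theta,h(\xi_i)\rangle|-\mathbb E|\langle\theta,h(\xi)\rangle|\Big|\le4\,\mathbb E\Big\|\frac1n\sum_i\epsilon_ih(\xi_i)\Big\|\le4\sqrt{R/n}.$$
Also $\mathbb E\|\bar h\|^2=R/n\to0$. Comparing support functions, all the vectors
$$\frac1n\sum_if_i\,(h(\xi_i)-\bar h),\qquad |f_i|\le1,$$
are uniformly within $o(1)$ of $Z$. The same holds for the second sample. Since $Z$ and $C$ are bounded independently of $d$, (10) yields
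$$\|\lambda\|_{\rm cut}\le1+\varepsilon+o(1). \tag{12}$$

*Step 4: the distance.* Consider the $d\times R$ matrices
$$U=\frac1n\sum_i\xi_i(h(\xi_i)-\bar h)^{\mathsf T},\qquad U'=\frac1n\sum_j\eta_j(h(\eta_j)-\bar h')^{\mathsf T},\qquad J=\mathbb E\,\xi h(\xi)^{\mathsf T}=[\,I_d\ \ 0\,].$$
A normalized product Hermite polynomial $q$ of degree $k$ satisfies $\mathbb E\|\xi\|^2q(\xi)^2=d+2k$, by the three-term recurrence. Hence
$$\mathbb E\Big\|\frac1n\sum_i\xi_ih(\xi_i)^{\mathsf T}-J\Big\|_{HS}^2\le\frac{R(d+2\ell)}n\longrightarrow0.$$
The centering term in $U$ has norm at most $\|\bar h\|^2=o(1)$. So $U$ and $U'$ both equal $J+o(1)$ in operator norm, and
$$\int\langle x,y\rangle\,d\lambda=\frac1d\operatorname{tr}(UCU'^{\mathsf T})=c_1+o(1). \tag{13}$$

Take $\varepsilon$ so small that $(K_G-\varepsilon)/(1+\varepsilon)>c$. By (8) and (11)–(13), for large $d$ some realization satisfies
$$\|\lambda\|_{\mathfrak G}>c\,(\max\mathfrak G)^{1/2}\|\lambda\|_{\rm cut}.$$
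Adding a small multiple of $\lambda$ to the uniform probability on $X\times Y$ gives $\pi$.

(ii) Choose disjoint closed intervals $I_1,\dots,I_n\subset[0,1]$ of positive length. Choose continuous maps $u,v$ from $[0,1]$ into the convex hulls of $X,Y$, with $u=x_i$ and $v=y_i$ on $I_i$. For $\delta\in(0,1)$ define
$$\mathfrak I((s,t),(s',t'))=(1-\delta)\frac{\mathfrak G\big((u(s),v(t)),(u(s'),v(t'))\big)}{\max_{(X\times Y)^2}\mathfrak G}+\delta|s-s'||t-t'|.$$
This kernel is admissible, and separate convexity gives $\mathfrak I\le1$. It is PDI-Characteristic because its last term is [4, Corollary 3.11].

Let $\tilde\lambda$ spread the mass $\lambda(\{(x_i,y_j)\})$ uniformly over $I_i\times I_j$. Then $\tilde\lambda\in\mathfrak M_0$ has a bounded density, $\|\tilde\lambda\|_{\rm cut}=\|\lambda\|_{\rm cut}$, and
$$\|\tilde\lambda\|_{\mathfrak I}^2\ge(1-\delta)\|\lambda\|^2_{\mathfrak G}/\max\mathfrak G.$$
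Take $\delta$ small, and add a small multiple of $\tilde\lambda$ to Lebesgue measure. ∎

**Proof of Theorem 4.2.** As in the proof of Theorem 3.2, we may assume that $X,Y$ are finite.

(i) Take $\phi,\psi$ as in (3). Translate $\phi$ so that the smallest ball containing $\phi(X)$ is centered at 0. The center is a convex combination of points of $\phi(X)$ on the boundary of this ball. If $P$ is the corresponding probability, then $\iint\gamma\,dP\,dP=\max\|\phi\|^2$. Treating $\psi$ likewise, we obtain
$$\max\|\phi\|^2\,\max\|\psi\|^2\le M(\mathfrak I).$$
By homogeneity, it suffices to prove $\|\lambda\|_{\mathfrak I}\le\kappa$ when $\|\phi\|,\|\psi\|\le1$ and $\|\lambda\|_{\rm cut}\le1$.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $\int\phi\otimes\psi\,d\lambda$, with singular vectors $e_i,e_i'$. Then
$$s_1+\dots+s_r=\int\sum_{i\le r}\langle e_i,\phi(x)\rangle\langle e_i',\psi(y)\rangle\,d\lambda\le K_G(r).$$
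By (G2), the partial sums of $s$ are at most those of $b=(1,\sqrt2-1,K_G-\sqrt2,0,\dots)$. Summation by parts gives
$$\sum_is_i(b_i-s_i)=\sum_r(s_r-s_{r+1})\sum_{i\le r}(b_i-s_i)\ge0.$$
Thus $\|s\|_2^2\le\langle s,b\rangle\le\kappa\|s\|_2$. Finally, $\|s\|_2=\|\lambda\|_{\mathfrak I}$ by (3).

(ii) By [4, Theorem 4.3], there is a nonnegative measure $\sigma$ such that
$$g(s,t)=\int\beta_{r_1}(s)\beta_{r_2}(t)\,d\sigma(r_1,r_2),\qquad \beta_r(s)=(1+r)\frac{1-e^{-rs}}r,\quad\beta_0(s)=s.$$
Each $\beta_r$ is increasing, and each $\beta_{r_1}(\gamma)\beta_{r_2}(\varsigma)$ is a Kronecker product. Integrating the square of (i),
$$\|\lambda\|_{\mathfrak I}^2\le\kappa^2\|\lambda\|_{\rm cut}^2\int\beta_{r_1}(\max\gamma)\,\beta_{r_2}(\max\varsigma)\,d\sigma=\kappa^2\|\lambda\|_{\rm cut}^2\max\mathfrak I.\qquad∎$$

**Proof of Corollary 4.3.** For continuous $f,g$ bounded by 1, the Kronecker product $\frac14(f(x)-f(x'))^2(g(y)-g(y'))^2$ has $M\le1$ and gives the value $(\int fg\,d\Delta_\pi)^2$. Continuous functions suffice in the definition of the cut norm, so $\mathcal S_\otimes(\pi)\ge16\alpha(\pi)^2$. The first claim now follows from Theorem 3.2.

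By Theorems 4.1(ii) and 4.2(i), for each $c<K_G$ some $\pi$ satisfies $\mathcal S(\pi)>(c/\kappa)^2\mathcal S_\otimes(\pi)$. The inequality $K_G^2>2\kappa^2$ is equivalent to $(2\sqrt2-K_G)^2<4\sqrt2-4$, which holds by (G2). ∎

### 7.3. Section 5

**Proof of Theorem 5.1.** (i) If $f=\sum c_jg_jh_j\in V$, then by (3) and Cauchy–Schwarz it is controlled by the admissible kernel
$$\tfrac14\Big(\sum_jc_j\Big)\sum_jc_j\,(g_j(x)-g_j(x'))^2(h_j(y)-h_j(y'))^2.$$

Conversely, let $\mathfrak I$ control $f$, and let $F$ be its feature map based at $z_0$. Subtract the function $f(x,y_0)+f(x_0,y)-f(z_0)$, which lies in $V$ and is annihilated by $\mathfrak M_0$. We may then assume $f(z)=\int f\,dr_z$. For finitely many points $z_i$ and scalars $a_i$,
$$\Big|\sum a_if(z_i)\Big|\le\Big\|\sum a_ir_{z_i}\Big\|_{\mathfrak I}=\Big\|\sum a_iF(z_i)\Big\|.$$
Hence $f=\langle e,F\rangle$ for a vector $e$ with $\|e\|\le1$.

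Take finite continuous partitions of unity $(p_{n,i})_i$ on $X$ whose supports have diameters tending to zero, and points $x_{n,i}$ in these supports. Put $T_ng=\sum_ig(x_{n,i})p_{n,i}$, and define $S_n$ similarly on $Y$. Since $F$ is uniformly continuous, we can arrange that $(T_n\otimes I)F$ and $(I\otimes S_n)F$ are uniformly within $2^{-n}$ of $F$. Then $F_n=(T_n\otimes S_n)F$ converges uniformly to $F$, and
$$F_{n+1}-F_n=((T_{n+1}-T_n)\otimes S_{n+1})F+(T_n\otimes(S_{n+1}-S_n))F.$$

Let $G$ be either summand. It is 2-symmetric by (4), and $\sup\|G\|\le2^{1-n}$. The function $u=\langle e,G\rangle$ is a finite sum of products of continuous functions. By (6) and (G1),
$$\Big|\int u\,d\lambda\Big|\le2^{1-n}K_G\|\lambda\|_{\rm cut} \tag{14}$$
for every finitely supported signed measure $\lambda$.

By Hahn–Banach there is a functional $\Lambda$ on $V$ of norm at most 1 with $\Lambda(u)=\|u\|_V$. Each $\Lambda\circ(T_k\otimes S_k)$ is a finitely supported measure of cut norm at most 1. Since $u$ is a finite sum of products, $(T_k\otimes S_k)u\to u$ in $V$. So (14) gives $\|u\|_V\le2^{1-n}K_G$. Therefore $\langle e,F_n\rangle$ is a Cauchy sequence in $V$, and $f\in V$.

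(ii) Translate $\phi,\psi$ so that $\phi(x_0)=0$ and $\psi(y_0)=0$. The feature map is then $\phi\otimes\psi$. By the argument above, $f(x,y)=\langle\phi(x),B\psi(y)\rangle$ with $B$ Hilbert–Schmidt, up to a kernel of rank at most 2. Such a perturbation does not affect the convergence of $\sum s_j^{2/3}$.

The remaining operator is $\Phi^*B\Psi$, where $\Phi g=\int g\phi\,dP$ and $\Psi g=\int g\psi\,dQ$ are Hilbert–Schmidt. Horn's inequality for products [10, Chapter 9] and Hölder's inequality give
$$\sum_js_j(\Phi^*B\Psi)^{2/3}\le\sum_j\big(s_j(\Phi)s_j(B)s_j(\Psi)\big)^{2/3}\le\big(\|\Phi\|_{HS}\|B\|_{HS}\|\Psi\|_{HS}\big)^{2/3}.\qquad∎$$

### 7.4. Section 6

**Proof of Theorem 6.1.** By Fubini's theorem there is $z_0$ with $\mathfrak I(\cdot,z_0)\in L^1(P\otimes Q)$. By (5), the feature map $F$ based at $z_0$ is square integrable for $P\otimes Q$. By 2-symmetry,
$$|K(z,z')|=|\langle F(x,y'),F(x',y)\rangle|\le\tfrac12\|F(x,y')\|^2+\tfrac12\|F(x',y)\|^2.$$
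For any $\pi,\pi'\in\Gamma(P,Q)$, both $(x,y')$ and $(x',y)$ have law $P\otimes Q$ under $\pi\otimes\pi'$. So the continuous function $K$ is uniformly integrable over all these product measures. Consequently
$$\mathcal E(\pi,\pi')=\iint K\,d(\pi-\pi')\,d(\pi-\pi')$$
is finite and weakly continuous on $\Gamma(P,Q)^2$. On $\Gamma(P,Q)_{\mathfrak I}$ it equals $\|\pi-\pi'\|^2_{\mathfrak I}$, by the identity following [4, Theorem 3.8].

Take refining sequences of finite Borel partitions of $X$ and $Y$ that generate the Borel $\sigma$-algebras. At stage $n$, let $A_i,B_j$ be the blocks of positive probability, and put
$$P_i=P(\cdot\,|A_i),\qquad Q_j=Q(\cdot\,|B_j),\qquad \pi_n=\sum_{i,j}\pi(A_i\times B_j)\,P_i\otimes Q_j.$$
The coupling $\pi_n$ has bounded density with respect to $P\otimes Q$, so it lies in $\Gamma(P,Q)_{\mathfrak I}$. Martingale convergence gives $\int fg\,d\pi_n\to\int fg\,d\pi$ for bounded continuous $f(x),g(y)$. Since $\Gamma(P,Q)$ is tight, $\pi_n\to\pi$ weakly. This density proves uniqueness.

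Let $\bar F(i,j)=\int F\,d(P_i\otimes Q_j)$. Then
$$\mathcal E(\pi_n,\pi_n')=\Big\|\sum_{i,j}(\pi-\pi')(A_i\times B_j)\,\bar F(i,j)\Big\|^2 .$$
Passing to the limit shows that $\mathcal E\ge0$ and that $D=\sqrt{\mathcal E}$ is a pseudometric.

The map $\bar F$ is 2-symmetric by (4), and $\square\bar F$ is a conditional expectation of $\square F$. Restricting to functions that are constant on blocks does not increase $\rho_{P,Q}$. By (7), Jensen's inequality and (5),
$$\mathcal E(\pi_n,\pi'_n)\le\rho_{P,Q}(\pi-\pi')^2\,m_{\mathfrak I}(P,Q).$$
Let $n\to\infty$. ∎

**Proof of Corollary 6.2.** Put $g(s,t)=(s+t)^a-s^a-t^a$. For $s\ge t$,
$$g(s,t)\le a2^{a-1}s^{a-1}t\le4(st)^{a/2}.$$
By symmetry, $\mathfrak I\le4\|x-x'\|^a\|y-y'\|^a$, so $m_{\mathfrak I}(P,Q)<\infty$. Moreover, for a constant $C_a>0$,
$$g(s,t)=C_a\int_0^\infty(1-e^{-rs})(1-e^{-rt})\,r^{-1-a}\,dr.$$
The range $1\le r\le2$ contributes a bounded kernel $\mathfrak I_0$, which is PDI-Characteristic by [4, Theorem 5.4]. The difference $\mathfrak I-\mathfrak I_0$ is admissible. Hence $D(\pi,\pi')\ge\|\pi-\pi'\|_{\mathfrak I_0}$ on $\Gamma(P,Q)_{\mathfrak I}$, and by continuity on $\Gamma(P,Q)$. ∎

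**Proof of Example 6.3.** Write $E=\bigcap_{j\ge1}U_j$, with $U_j$ open and decreasing and $P(U_j)\le2^{-j}$. The function $H=\sum_j1_{U_j}$ is lower semicontinuous, has integral at most 1, and is infinite exactly on $E$. It is an increasing limit of nonnegative continuous functions, so $H=\sum_{k\ge1}\phi_k^2$ with each $\phi_k$ continuous.

Choose continuous functions $\psi_k$ supported in $(k,k+1)$ with $\int\psi_k^2\,dQ=1$, and set
$$\mathfrak I=\sum_{k\ge1}(\phi_k(x)-\phi_k(x'))^2(\psi_k(y)-\psi_k(y'))^2.$$
The sum is locally finite, so $\mathfrak I$ is admissible, and $m_{\mathfrak I}(P,Q)\le4\int H\,dP\le4$. The space $\mathfrak M_{P,Q}(\mathfrak I)$ contains $(fP)\otimes(gQ)$ for all bounded, compactly supported $f,g$ of mean zero.

Let $x_0\in E$ and $y_0\in\mathbb R$. Then $\psi_k(y_0)=0$ for all $k$ beyond some $k_0$. For every $x\notin E$,
$$\int\mathfrak I((x,y),(x_0,y_0))\,dQ(y)\ge\sum_{k>k_0}(\phi_k(x)-\phi_k(x_0))^2=\infty,$$
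because $(\phi_k(x))_k$ is square summable and $(\phi_k(x_0))_k$ is not. ∎
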